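# How Many Bits Does Weighted KNN-Shapley Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast exact algorithms for the Data Shapley values of hard-label weighted $K$ nearest neighbor classifiers (WKNN-Shapley) first discretize the weights to $b$ bits and then run in time proportional to $2^b$. We determine how large $b$ must be to keep every value within $\varepsilon$ of its value under the original weights, when the discretization is chosen optimally for the dataset. For every fixed $K\ge3$ the worst-case answer is $\widetilde\Theta(\varepsilon^{-1/3})$ bits, whereas $\log_2(1/\varepsilon)+O(1)$ bits suffice for $K\le2$. For Euclidean error the answer is $\widetilde\Theta(\varepsilon^{-2/5})$. The lower bounds use the RBF kernel on a line, and the exponent $1/3$ persists for floating-point weights with unbounded exponents. The upper bounds hold for arbitrary monotone real weights and any number of training points.

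## 1 Introduction

Data valuation gives each training point a score for its contribution to a model. The scores are used to find bad data and to divide payments, so it matters whether a computational shortcut changes them.

**Data Shapley and nearest neighbors.** Ghorbani and Zou (2019) proposed scoring training points by the Shapley value. This is expensive for most learners, but Jia et al. (2019) computed all $N$ values of unweighted KNN in $O(N\log N)$ time. Their algorithm for weighted KNN takes $O(N^K)$ time.

**Weight discretization.** Wang, Mittal and Jia (2024) made the weighted problem tractable by using hard labels and rounding the weights to $W=2^b$ levels. Their algorithm takes $O(WK^2N^2)$ time, which Lyu and Peng (2026) reduced to $O(WK^2N)$. Both algorithms return the exact values of the *rounded* classifier.

**A question raised by Wang et al. (2024): the price of discretization.** Wang et al. note that the change in the values is hard to bound, and they measure it experimentally. Their results suggest that the error decays quickly with $b$. We ask how many bits guarantee error $\varepsilon$ if one may use the best discretization for the given dataset. To our knowledge this quantity has not been studied. One might expect $O(\log(1/\varepsilon))$ bits, which would make $W$ polynomial in $1/\varepsilon$.

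We prove the following.

**Polynomially many bits are necessary (Section 4.1).** For every $K\ge3$, some datasets require $\Omega(\varepsilon^{-1/3})$ bits, even if the discretization sees the labels and uses floating-point numbers. The number of levels is then exponential in $\varepsilon^{-1/3}$.

**A matching discretization (Section 4.2).** Every dataset has a discretization with $\widetilde O(K\varepsilon^{-1/3})$ bits and error at most $\varepsilon$. The two bounds also match for Euclidean error, with exponent $2/5$.

**Classifiers in which every point votes (Section 4.3).** When $K\ge N$, the factor $K$ can be replaced by a polylogarithm of $N$. This upper bound holds for all threshold games, including weighted voting games.

Together, these results give the worst-case cost of discretization for each fixed $K\ge3$, up to logarithmic factors.

## 2 Preliminaries

**Setup & Goal.** We consider binary classification and one validation point. The training points are $[N]=\{1,\dots,N\}$, sorted by distance to the query, with ties broken by index. Their weights satisfy $w_1\ge\dots\ge w_N\ge0$. Let $\sigma_i=+1$ if point $i$ has the query's label and $\sigma_i=-1$ otherwise, and put $\tilde w_i=\sigma_iw_i$. Our goal is to replace $w$ by small integers while nearly preserving all values.

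We write $x(S)=\sum_{i\in S}x_i$. A *$p$-random* set contains each element independently with probability $p$. The constants $c,C$ and those in $O(\cdot)$ are absolute, and tildes on $O$ and $\Theta$ hide logarithmic factors.

### 2.1 WKNN-Shapley

Let $\mathrm{top}_K(S)$ be the $\min(K,|S|)$ smallest indices in $S$. The utility function of Wang et al. (2024) is
$$v_w(S)=\mathbb 1\big[\tilde w(\mathrm{top}_K(S))\ge0\big].$$
The Shapley value of $i$ in a game $v$ is $\phi_i(v)=\mathbb E[v(S\cup\{i\})-v(S)]$, where $S$ is the set of predecessors of $i$ in a uniformly random permutation. We abbreviate $\phi(w)=\phi(v_w)$.

We use two known identities. The first (see Jia et al., 2019) is
$$\phi_i-\phi_j=\sum_{S\subseteq[N]\setminus\{i,j\}}c_{|S|}\,[v(S\cup\{i\})-v(S\cup\{j\})],\tag{1}$$
where $c_s=\frac{s!(N-2-s)!}{(N-1)!}=\int_0^1p^s(1-p)^{N-2-s}\,dp$.

For the second (compare Lyu and Peng, 2026, Proposition 1), put $M(U)=\max U$ if $|U|=K$, and $M(U)=N$ if $|U|<K$. Then
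$$\phi_i(w)=\sum_{|U|\le K,\ M(U)\ge i}\frac{\pm\, v_w(U)}{M(U)\binom{M(U)-1}{|U\setminus\{i\}|}},\tag{2}$$
with the plus sign exactly when $i\in U$. Indeed, the coefficient is the probability that $S\cap[M(U)]=U\setminus\{i\}$, and sets $S$ containing $K$ points nearer than $i$ contribute nothing.

### 2.2 Baseline Bounds

Distant points can be ignored at a small cost.

**Lemma 1.** *Let $K\le M<N$ and $v^M_w(S)=v_w(S\cap[M])$. Then $\|\phi(w)-\phi(v_w^M)\|_\infty\le2K/M$ and $\|\phi(w)-\phi(v_w^M)\|_2\le\sqrt5K/\sqrt M$.*

Integers with $O(M\log M)$ bits can reproduce the signs of all signed subset sums of $M$ real numbers (Muroga et al., 1961; see also Frank and Tardos, 1987). With Lemma 1, this gives a baseline of $\widetilde O(K/\varepsilon)$ bits.

## 3 Making Discretization Faithful to the Shapley Value

Two obstacles determine which discretizations should be allowed.

**Challenge #1: near ties.** Take $K\ge2$ and two points with signs $(-,+)$ and weights $(1,\,1-2^{-b-2})$. Their values are $(-1,0)$. Rounding to the uniform $b$-bit grid makes the weights equal and the values $(-\frac12,\frac12)$. Thus uniform rounding has worst-case error at least $\frac12$ for every $b$. **Solution #1: adapt to the data.** We allow any monotone map from weights to levels, chosen with knowledge of the weights, the labels, $K$ and $\varepsilon$.

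**Challenge #2: dynamic range.** Kernel weights may span many orders of magnitude, so a lower bound for integers might only reflect underflow. **Solution #2: allow free exponents.** We also consider floating-point weights and charge only for the significand.

**Definition 2.** A *reweighting* of $w$ is a vector $u_1\ge\dots\ge u_N\ge0$ with $u_i=u_j$ whenever $w_i=w_j$. The labels and the neighbor order stay fixed. It is a *$b$-bit discretization* if its entries lie in $\{0,\dots,2^b-1\}$. It is a *$b$-bit floating-point discretization* if each entry is such an integer times an arbitrary integer power of two.

Let $B_K(\varepsilon)$ be the least $b\ge1$ such that every dataset, of any size, has a $b$-bit discretization $u$ with $\|\phi(u)-\phi(w)\|_\infty\le\varepsilon$. Define $B_K^{\rm fl}(\varepsilon)$ in the same way for floating-point discretizations, and $B_K^{(2)}(\varepsilon)$ for integer discretizations with error measured in $\ell_2$.

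## 4 The Bit Complexity of WKNN-Shapley

Our main result is the following. All proofs are in Appendix B.

**Theorem 3.** *For all $K\ge3$ and $0<\varepsilon\le\frac12$,*
$$c\,\varepsilon^{-1/3}\le B_K^{\rm fl}(\varepsilon)\le B_K(\varepsilon)\le CK\,\varepsilon^{-1/3}\log^6(K/\varepsilon),$$
$$c\,\varepsilon^{-2/5}\le B_K^{(2)}(\varepsilon)\le CK^{6/5}\varepsilon^{-2/5}\log^6(K/\varepsilon).$$
*For $K\le2$, we have $B_K(\varepsilon)\le\log_2(1/\varepsilon)+O(1)$.*

### 4.1 Lower Bound

**Theorem 4.** *Let $K\ge3$ and $b\ge1$. Give a point at distance $d$ the RBF weight $e^{-d}$.*

**(1)** *Place $N=78b$ points at distances $2,3,\dots,N+1$, with signs $-,+,-,+,\dots$. Every $b$-bit discretization $u$ satisfies*
$$\|\phi(u)-\phi(w)\|_1\ge\frac1{2000N^2}.$$

**(2)** *There is a dataset of $N=78b+3$ points on which every $b$-bit floating-point discretization $u$ satisfies*
$$\|\phi(u)-\phi(w)\|_\infty\ge\frac1{4000N^3}.$$

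**Intuition.** In part (1), each weight exceeds the sum of all later weights, so the nearest point decides the vote. With only $b$ bits, many triples receive nearly equal weights and vote by majority. Showing that predictions change is not enough, because those changes could cancel in the Shapley value. We therefore study $\sum_i\sigma_i\phi_i$, which is a positive combination of total influences of Boolean functions. The original classifier attains the minimum allowed by the edge-isoperimetric inequality in every term, so no cancellation can occur.

### 4.2 Upper Bound

**Theorem 5.** *For $N\ge2$ and every integer $m\ge1$, each dataset has a discretization $u$ with $O(Km\log^6N)$ bits such that, for all $i$,*
$$|\phi_i(u)-\phi_i(w)|\le\frac{CK}{m^2\max(i,Km)}.$$

#### 4.2.1 Discretization Is a Linear Feasibility Problem

The construction rests on the fact that inequalities involving only two weights are cheap to preserve. This remains true if they also involve a few shared reference numbers, which we call *pivots*. We allow a general voting threshold $\theta$, with $\theta=0$ for WKNN.

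**Definition 6.** Let $\pi\in\mathbb R^d$ be a list of pivots starting with $\pi_1=\theta$ and $\pi_2=\tilde w([N])$. A *form* is an integer linear form $\langle\alpha,x\rangle+\langle\beta,y\rangle$ in $(x,y)\in\mathbb R^N\times\mathbb R^d$. Its *value* is its evaluation at $(\tilde w,\pi)$. Fix $R=C_0N^2$ for a sufficiently large constant $C_0$.

- A form is *short* if $\|\alpha\|_1\le2$ and $\|\beta\|_1\le R$. It is *simple* if $\|\alpha\|_1\le1$.
- A *model* is a point $(x,y)$ at which every short form, and also the form $x([N])-y_2$, has the same sign ($-$, $0$ or $+$) as its value.
- A form is *settled* if it has the same sign in all models. A set $U$ is *settled* if $x(U)-y_1$ is.

The point $(\tilde w,\pi)$ is itself a model, and adding pivots keeps settled forms settled. If $\tilde w_j$ is a pivot, then $x_j$ equals the corresponding coordinate of $y$ in every model. The forms $x_i$ and $\sigma_ix_i-\sigma_jx_j$ are short, so every model yields a reweighting $u_i=\sigma_ix_i$.

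**Lemma 7.** *Every list of $d$ pivots has an integer model whose entries have $O(d\log N)$ bits.*

#### 4.2.2 Few Pivots Settle Most Votes

It remains to settle most long sums using few pivots. In the next lemma, the failure probability is inverse *quadratic* in the number of pivots.

**Lemma 8.** *Let $X\subseteq[N]$ be nonempty and let $\kappa,\mu\ge1$ be integers. There is a random list of $4\kappa\mu+2$ new pivots with the following property. Fix $s\le\kappa$ and a simple form $t$ in the existing variables with $\|\beta\|_1\le R-2\kappa-1$. Draw $I_1,\dots,I_s$ uniformly from $X$, independently of each other and of the list. Then $x_{I_1}+\dots+x_{I_s}+t$ is settled with probability at least $1-4\kappa/\mu^2$.*

An anti-concentration argument extends this to sets of any size.

**Lemma 9.** *For $E\subseteq[N]$ and $1\le m\le N$, there are $O(m\log^4N)$ pivots with the following property. Let $i\in E$, $\nu=|E|-1$ and $0\le k\le\nu$, where either $k\le\nu/2$ or $E=[N]$. Let $T$ be a uniform $k$-subset of $E\setminus\{i\}$. Then each of $T$ and $T\cup\{i\}$ is unsettled with probability at most $m^{-2}$. This probability is at most $N^{-4}$ if $\min(k,\nu-k)\ge\nu/m$.*

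This explains the exponent $1/3$. We make the first $3Km$ weights pivots. The neighbors in a random coalition reach beyond them with probability $O(1/m)$, and the vote is then unsettled with probability $O(1/m^2)$.

### 4.3 Classifiers in Which Every Point Votes

For $K\ge N$, the classifier is a threshold game.

**Theorem 10.** *Let $v(S)=\mathbb 1[\tilde w(S)\ge\theta]$ be any threshold game with $N\ge2$ players, and let $m\ge2$ be an integer. There is a threshold game $v'$ whose weights and threshold are integers with $O(m\log^5N)$ bits, such that*
$$\|\phi(v)-\phi(v')\|_\infty\le Cm^{-3},\qquad\|\phi(v)-\phi(v')\|_2\le Cm^{-5/2}\log m.$$
*The signs of the weights and threshold are preserved, as are the order and ties of the absolute weights.*

Theorem 4 includes the case $K\ge N$, so both exponents are optimal for signed weights. We do not claim optimality for games with only positive weights.

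**Remark (Scope).** These are worst-case statements, and they do not contradict the good results that Wang et al. (2024) obtain with three bits. The lower bound applies to methods that first replace the weights. It does not apply to Monte Carlo estimation on the original weights. The upper bounds assert existence, and we do not analyze the time needed to find the discretization.

## 5 Conclusion

For each fixed $K\ge3$, preserving hard-label WKNN-Shapley values to accuracy $\varepsilon$ takes $\widetilde\Theta(\varepsilon^{-1/3})$ bits per weight. A dynamic program over the weight grid therefore needs $\exp(\widetilde\Theta(\varepsilon^{-1/3}))$ levels in the worst case. The optimal dependence on $K$ and the need for the logarithmic factors remain open.

## A Extended Related Works

**Weighted KNN-Shapley.** Lyu and Peng (2026) handle continuous weights, and bound rounding error, for weighted-average predictors. Those utilities vary continuously with positive weights, whereas the hard-label utility does not. Zhang et al. (2025) obtain a fast algorithm by duplicating points, which changes the game being valued.

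**Low-weight threshold functions.** Servedio (2007) and De et al. (2014) approximate halfspaces by halfspaces with small integer weights under the uniform distribution. There, $O(\log N)+\mathrm{polylog}(1/\varepsilon)$ bits suffice. Theorem 4 rules out such a bound for order-preserving approximation of Shapley values.

The closest predecessor of Theorem 10 is the discretization lemma of Bennett et al. (2020, Section 5.1.2), which builds on De et al. (2012). It measures Euclidean error and requires a threshold that is not too extreme. That approach spends about $k\log k$ bits to obtain anti-concentration of order $k^{-1/2}$, so its bit bound is superlinear in $1/\varepsilon$. Theorem 10 needs no condition on the threshold and has exponent $2/5$.

**Sources of the techniques.** Lemma 7 combines the classical determinant argument of Muroga et al. (1961) with the half-integrality of two-variable systems (see Hochbaum et al., 1993). Inferring signs of sums from sampled comparisons, as in Lemma 8, is related to the work of Kane et al. (2019). The greedy selection of weights with separated subset sums in Lemma 9 comes from inverse Littlewood–Offord theory (Tao and Vu, 2009).

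## B Missing Proofs

### B.1 Lower Bound

**The instances.** Let $n=39b$, $h\in\{0,3\}$ and $N=h+2n$. If $h=3$, the first three points form the *head*, with signs $(-,-,+)$ and common weight $e^{-1}$. The remaining points form the *tail*, with $w_{h+t}=e^{-t-1}$.

For $j\in[n]$, *site* $j$ consists of the points $j^-=h+2j-1$ and $j^+=h+2j$, with signs $-$ and $+$. Each tail weight exceeds the sum of all later weights, and $e^{-1}$ exceeds the total tail weight.

**The functional.** Let $s(S)$ be the sum of the signs of the tail points in $S$. By (1),
$$\Lambda(u):=\sum_{j=1}^n\big(\phi_{j^+}(u)-\phi_{j^-}(u)\big)=\sum_{S:\,s(S)\ne0}c_{|S|-1}\,s(S)\,v_u(S).\tag{3}$$

The *pattern* of $S$ records its head points and whether each site is empty, single or double. Let $S$ be $p$-random. Given its pattern, the signs $\xi_j$ at the single sites are independent and uniform. The two points of a site are adjacent, so these signs do not affect which sites vote. Hence $v_u(S)$ is an increasing Boolean function $f(\xi)$.

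The influence of $\xi_j$ is $2\mathbb E[\xi_jf]\ge0$. Let $I(f)$ be the sum of the influences. Since $c_{|S|-1}=\int_0^1\Pr_p[S]/(p(1-p))\,dp$, we have
$$\Lambda(u)=\int_0^1\frac{\mathbb E_p[I(f)]}{2p(1-p)}\,dp.\tag{4}$$

Call a pattern *live* if its head signs sum to zero and its first occupied site exists and is single. Its head part is then $\emptyset$, $\{1,3\}$ or $\{2,3\}$, so that first site votes because $K\ge3$. Let $\Lambda^{\rm live}$ be the restriction of (3), or equivalently of (4), to live patterns. Then $\Lambda\ge\Lambda^{\rm live}$ for all nonnegative weights.

Under $w$, the first occupied site decides the vote on a live pattern, so $I(f)=1$. On every other pattern, $f$ is constant.

**Lemma 11.** *Let $u$ be a reweighting of $w$, and write $\alpha_j=u_{j^-}$ and $\beta_j=u_{j^+}$. If $\alpha_n>0$ and $\alpha_1\le2^b\alpha_n$, then*
$$\Lambda^{\rm live}(u)\ge\Lambda(w)+\frac1{2000N^2}.$$

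*Proof.* On a live pattern, the head votes cancel under $u$. Put $a_j=(\alpha_j+\beta_j)/2$. A voting site contributes:

- $a_j\xi_j-(\alpha_j-\beta_j)/2$ if it is single;
- $-(\alpha_j-\beta_j)$ if it is double and both points vote;
- $-\alpha_j$ if it is *split*, meaning that it is double and $j^-$ is the $K$th neighbor.

Thus $f=\mathbb 1[Z\ge\tau]$, where $Z=\sum a_j\xi_j$ runs over the voting single sites and $\tau\ge0$ depends only on the pattern.

**Step 1: $I(f)\ge1$ on every live pattern.** Let $j$ be the first occupied site. It contributes $\beta_j$ or $-\alpha_j$. The later sites contribute $Z'-\tau'$, where $Z'$ is symmetric and independent of $\xi_j$.

The intervals $[\beta_l,\alpha_l]$ of the later unsplit voting sites, together with $[0,\alpha_l]$ for a split site, lie in $[0,\beta_j]$ and have disjoint interiors. Hence $0\le\tau'\le\beta_j$. It follows that $f=1$ when $\xi_j=1$ and $Z'\ge0$. Since $\alpha_j>0$, also $f=0$ when $\xi_j=-1$ and $Z'\le0$.

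So $q=\min(\Pr[f=0],\Pr[f=1])$ lies in $[\frac14,\frac12]$. The edge-isoperimetric inequality for the cube (Harper, 1964) states that $I(f)\ge2q\log_2(1/q)$. The right side is at least $1$ on this interval.

**Step 2: a close triple gives a strict gain.** Call sites $j_1<j_2<j_3$ *close* if $\beta_{j_3}\ge\frac{15}{16}\alpha$, where $\alpha=\alpha_{j_1}$. Let $\mathcal E$ be the event that $S$ has no head point, that these are its first three occupied sites, and that all three are single. On $\mathcal E$, every coefficient of $Z$ is at most $\alpha$. By the symmetry of $Z$,
$$\alpha I(f)\ge2\,\mathbb E_\xi\big[Z\,\mathbb 1[Z\ge\tau]\big]\ge\mathbb E_\xi|Z|-\tau.$$
Moreover,
$$\mathbb E_\xi|Z|\ge\mathbb E_\xi\big[Z\,\mathrm{sign}(\xi_{j_1}+\xi_{j_2}+\xi_{j_3})\big]=\frac{a_{j_1}+a_{j_2}+a_{j_3}}2\ge\frac{45}{32}\alpha.$$

We next bound $\mathbb E_p[\tau\mid\mathcal E]$. The three sites contribute at most $(\alpha-\beta_{j_3})/2\le\alpha/32$. A later unsplit site $l$ contributes at most half its occupancy times $\alpha_l-\beta_l$, so these sites contribute at most $p\alpha$ in expectation. A split requires the point immediately after the $K$th neighbor to be present, which has probability at most $p$. It therefore adds at most $p\alpha$ in expectation. Consequently,
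$$\mathbb E_p[I(f)\mid\mathcal E]\ge\tfrac{11}8-2p\ge\tfrac98\qquad\text{for }p\le1/N.$$

We have $\Pr_p[\mathcal E]=(2p(1-p))^3(1-p)^{h+2(j_3-3)}$, and so $\Pr_p[\mathcal E]/(2p(1-p))\ge4p^2(1-Np)$. By (4) and Step 1, the event $\mathcal E$ contributes at least
$$\frac18\int_0^{1/N}4p^2(1-Np)\,dp=\frac1{24N^3}$$
to $\Lambda^{\rm live}(u)-\Lambda(w)$. Different triples give disjoint events, and no pattern contributes negatively.

**Step 3: many triples are close.** Divide the sites into $13b$ consecutive triples. If a triple other than the last is not close, then $\alpha_j$ drops by a factor greater than $16/15$ between its first site and the first site of the next triple. Since $(16/15)^{11}>2$, this happens at most $11b$ times. At least $b$ triples are therefore close. As $N\le81b$, the total gain is at least $b/(24N^3)\ge1/(2000N^2)$. ∎

**Proof of Theorem 4(1).** Take $h=0$. If $\alpha_n\ge1$, then Lemma 11 applies, and $\|\phi(u)-\phi(w)\|_1\ge\Lambda(u)-\Lambda(w)\ge1/(2000N^2)$. Otherwise both points of the last site have weight zero. By (1), $\phi_{n^+}-\phi_{n^-}$ then equals $0$ under $u$ and $c_0=1/(N-1)$ under $w$, which gives a larger error. ∎

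**Proof of Theorem 4(2).** Take $h=3$. Obtain $w'$ by moving point 1 slightly closer, so that its weight increases by less than every nonzero $|\tilde w(U)|$. The only neighbor set containing 1 with zero vote under $w$ is $\{1,3\}$. Since $K\ge3$, the games $v_{w'}$ and $v_w$ differ only at $S=\{1,3\}$. In particular, $\Lambda(w')=\Lambda(w)$.

Suppose that a $b$-bit floating-point discretization $u'$ of $w'$ has $\ell_\infty$ error $\varepsilon<1/(4000N^3)$. Obtain $u$ by lowering $u'_1$ to $u'_2=u'_3$. Then $u$ is a reweighting of $w$, and $v_u\ge v_{u'}$. Let
$$\mathcal F=\{S:\ 1\in S,\ 2\notin S,\ v_u(S)\ne v_{u'}(S)\}.$$
Identity (1) gives
$$\phi_2(u')-\phi_1(u')=\sum_{S\in\mathcal F}c_{|S|-1},\qquad\phi_2(w')-\phi_1(w')=c_1.$$
Since $2\varepsilon<c_2\le c_1$, the family $\mathcal F$ is nonempty. Hence $u'_1>u'_2$, so $\{1,3\}\in\mathcal F$. The other members of $\mathcal F$ have total coefficient at most $2\varepsilon<c_2$.

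It follows that $\{1,3,N\}\notin\mathcal F$, which means $u'_N\ge u'_1-u'_2>0$. Distinct $b$-bit floating-point numbers differ by at least $2^{-b}$ times the smaller one. Thus $u'_N\ge2^{-b}u'_2$, and Lemma 11 applies to $u$.

Every live set on which $v_u$ and $v_{u'}$ differ lies in $\mathcal F\setminus\{\{1,3\}\}$. Since $|s(S)|\le n$, equation (3) gives
$$\Lambda(w)+\frac1{2000N^2}\le\Lambda^{\rm live}(u)\le\Lambda^{\rm live}(u')+2n\varepsilon\le\Lambda(u')+2n\varepsilon\le\Lambda(w)+4n\varepsilon.$$
As $4n\le2N$, this contradicts the assumption on $\varepsilon$. ∎

### B.2 Pivots and Integer Models

**Proof of Lemma 7.** For each form in the definition of a model, require it to be $\ge1$, $=0$ or $\le-1$, according to the sign of its value. This polyhedron contains a multiple of $(\tilde w,\pi)$. It contains no line, because every coordinate is a short form. It therefore has a vertex $\zeta$, which solves a nonsingular integer system $G\zeta=e$. Every row of $[G\mid e]$ has $\ell_1$ norm at most $\Gamma=N+R+3$.

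At most one row of $G$ is not short, and the $x$-columns of $G$ have rank $N$. So the short rows and the $x$-columns contain a nonsingular $(N-1)\times(N-1)$ submatrix $A$. Its rows have $\ell_1$ norm at most 2.

We claim that $2A^{-1}$ has integer entries of absolute value at most 6. View the columns of $A$ as vertices and its rows as edges or loops. By nonsingularity, each component has as many rows as vertices. Now solve $Az=e'$ for a standard basis vector $e'$. Along a spanning tree of a component, each coordinate is $\pm z_{\rm root}$ plus an element of $\{0,\pm1\}$. The remaining row gives $az_{\rm root}=a'$ for integers with $|a|\in\{1,2\}$ and $|a'|\le2$. This proves the claim.

After reordering, write $G=\left(\begin{smallmatrix}A&G_{12}\\G_{21}&G_{22}\end{smallmatrix}\right)$ and $\zeta=(\zeta_1,\zeta_2)$, where $\zeta_2$ has $d+1$ coordinates. Elimination gives the nonsingular integer system
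$$\big(2G_{22}-G_{21}(2A^{-1})G_{12}\big)\zeta_2=2e_2-G_{21}(2A^{-1})e_1.$$
Its augmented rows have $\ell_1$ norm at most $2\Gamma+6N\Gamma^2\le8\Gamma^3$. Let $\Delta$ be the absolute value of its determinant. By Cramer's rule and Hadamard's inequality, $\Delta$ and the entries of $\Delta\zeta_2$ are integers bounded by $(8\Gamma^3)^{d+1}$. Then $2\Delta\zeta_1=2A^{-1}(\Delta e_1-G_{12}\Delta\zeta_2)$ is integral, with entries bounded by $(8\Gamma^3)^{d+2}$. The point $2\Delta\zeta$ is the required model. ∎

**Proof of Lemma 8.** We identify pivots with their variables. Add the pivot $q_*=\min_{j\in X}\tilde w_j$. We construct simple forms $A_0=0,A_1,\dots,A_\kappa$. Given the pivots of the first $r$ steps, $A_r$ will be a function of $I_1,\dots,I_r$.

At step $r$, use fresh random indices to add $2\mu$ pivots, independent given the earlier pivots:

- $a_1,\dots,a_\mu$, each distributed as the value of $A_{r-1}$;
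- $q_1,\dots,q_\mu$, each distributed as $\tilde w_{I_r}$.

Write $a_0=A_{r-1}$ and $q_0=x_{I_r}$. The *candidates* are $a_0+q_*$ and all $a_k+q_l$ with $(k,l)\ne(0,0)$. Every candidate is simple. Let $A_r$ be a candidate of largest value among those whose value is at most that of $a_0+q_0$, with ties broken by a fixed rule. The candidate $a_0+q_*$ always qualifies.

The pivot coefficients of $A_r$ have $\ell_1$ norm at most $r+1$. So $A_{r-1}+x_{I_r}-A_r$ is short, and its value is nonnegative. In every model, therefore,
$$A_s\le x_{I_1}+\dots+x_{I_s}.\tag{5}$$

Let $V_r$ be the value of $A_r+x_{I_{r+1}}+\dots+x_{I_s}+t$. We claim that
$$\Pr[V_{r-1}\ge0>V_r]\le(\mu+1)^{-2}.$$
Condition on the pivots before step $r$ and on $I_{r+1},\dots,I_s$. Let $\tau$ be minus the value of $x_{I_{r+1}}+\dots+x_{I_s}+t$. Consider the $(\mu+1)\times(\mu+1)$ table of the values of $a_k+q_l$. The event implies that cell $(0,0)$ is the *unique* smallest cell among those that are at least $\tau$. At most one cell has this property. The distribution of the table is invariant under permuting rows and permuting columns, so all cells are equally likely to have it. This proves the claim. The same argument bounds $\Pr[V_{r-1}>0\ge V_r]$.

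Thus, with probability at least $1-2\kappa/\mu^2$, both implications $V_0\ge0\Rightarrow V_s\ge0$ and $V_0>0\Rightarrow V_s>0$ hold. The form $A_s+t$ is short. By (5), nonnegativity or positivity of the full sum then holds in every model. Repeating the construction for the negated weights handles nonpositivity and negativity, and doubles both the number of pivots and the failure probability. ∎

**Proof of Lemma 9.** We prove the stated bounds for $k\le\nu/2$ and for the forms $x(T)+t_0$, where
$$t_0\in\{\eta x_i-y_1,\ \ \eta x_i+y_1-y_2:\ \eta\in\{0,1\}\}.$$
This suffices: when $E=[N]$ and $k>\nu/2$, replace $T$ by its complement in $E\setminus\{i\}$ and use $x([N])=y_2$. If $k=0$, the form is short and hence settled.

Put $L=\lceil\log_2(6N^5)\rceil$ and $\kappa=24L$. For each of the $O(\log N)$ values $p=2^{-1},\dots,2^{-\lceil\log_2N\rceil}$, we construct pivots that serve all $k$ with $q:=k/\nu\in[p,2p)$ and $q\le\frac12$.

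**Step 1: choose a scale.** For $J\subseteq E$, let $\langle J\rangle$ be the set of combinations of $(\tilde w_j)_{j\in J}$ with coefficients in $\{0,\pm1\}$. Let $\rho\ge0$ be least such that, for some $J_0$ with $|J_0|\le L$, all but at most $2L/p$ elements $j\in E$ satisfy $\mathrm{dist}(\tilde w_j,\langle J_0\rangle)\le\rho$. Let $X$ be the set of exceptions.

Suppose that $\rho>0$, and let $S$ be a $q$-random subset of $E\setminus\{i\}$. We claim that $\tilde w(S)$ lies in any given interval of length less than $\rho$ with probability at most $2^{1-L}$.

Generate $S$ as a $\frac12$-random subset of a $2q$-random set $S'$. Start with $J=\emptyset$. Repeatedly examine a new element $j\ne i$ with $\mathrm{dist}(\tilde w_j,\langle J\rangle)\ge\rho$, and add it to $J$ if it belongs to $S'$. Stop when $|J|=L$ or after $2L/p$ examinations. By the minimality of $\rho$, more than $2L/p$ elements of $E$ are always at distance at least $\rho$, so a new element is available until we stop.

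A binomial variable with parameters $2L/p$ and $2q$ has mean at least $4L$. The Chernoff bound gives $\Pr[|J|<L]\le e^{-9L/8}\le2^{-L}$. If $|J|=L$, any two subsets of $J$ have sums at least $\rho$ apart, as one sees from the last added element on which they differ. Conditional on $S'$ and $S\setminus J$, the interval is then hit with probability at most $2^{-L}$. The claim follows.

**Step 2: approximate the weights outside $X$.** Add the pivots $(\tilde w_j)_{j\in J_0}$ and $\gamma=\rho/(3N)$. For $j\in E\setminus X$, choose forms $\ell_j^-$ and $\ell_j^+$ in these pivots whose values enclose $\tilde w_j$ and differ by $\gamma$. Their coefficients can be chosen with $\ell_1$ norm at most $L+3N+1$. If $\rho=0$, take the two forms equal, with value $\tilde w_j$. Every model satisfies $\ell_j^-\le x_j\le\ell_j^+$.

Put $t^\pm=t_0+\sum_{j\in T\setminus X}\ell_j^\pm$. These forms are simple, and their pivot coefficients have norm $O(N^2)$. In every model,
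$$x(T\cap X)+t^-\ \le\ x(T)+t_0\ \le\ x(T\cap X)+t^+.\tag{6}$$
The values of the outer forms differ by at most $\rho/3$. If both are settled, then so is the middle form, unless $\rho>0$ and its value lies in $[-\rho/3,\rho/3]$.

A $q$-random subset of $E\setminus\{i\}$ has size $k$ with probability at least $1/N$, since $k$ is the most likely size. By Step 1, the exceptional event just described has probability at most $2N2^{-L}$. Since $q|X|\le4L$, we also have $\Pr[|T\cap X|>\kappa]\le N(e/6)^\kappa\le N2^{-L}$. These two probabilities total at most $N^{-4}/2$.

**Step 3: handle $X$.** If $|X|\le4Lm+2\kappa^2$, make all the signed weights in $X$ pivots. Both outer forms in (6) are then always settled. This case applies whenever $q\ge1/m$, which gives the bound $N^{-4}$.

Otherwise, apply Lemma 8 with $\mu=\lceil8m\sqrt\kappa\rceil$. Fix $(i,k,t_0)$ and condition on $T\setminus X$, with $s=|T\cap X|\le\kappa$. This fixes $t^\pm$, and $T\cap X$ is a uniform $s$-subset of $X\setminus\{i\}$. Since $|X|>2\kappa^2$, a sequence of $s$ independent draws from $X$ is distinct and avoids $i$ with probability at least $\frac12$. Hence some outer form in (6) is unsettled with probability at most $16\kappa/\mu^2\le1/(4m^2)$, over the pivots and $T$.

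By Markov's inequality, with probability at least $\frac12$ the random list reduces this failure probability over $T$ to at most $1/(2m^2)$. There are at most $4N^2$ triples $(i,k,t_0)$. So some union of $\lceil\log_2(8N^2)\rceil$ independent lists works for all of them. The total failure probability is at most $1/(2m^2)+N^{-4}/2\le m^{-2}$.

Each $p$ uses $O(m\log^{5/2}N)$ pivots, so $O(m\log^4N)$ suffice in total. ∎

### B.3 Upper Bounds

**Proof of Theorem 5.** If $N\le3Km$, make every signed weight a pivot. All sets are then settled, and Lemma 7 gives error zero.

Otherwise, put $n_0=3Km$ and $n_{s+1}=\min(N,\,n_s+\lfloor n_s/K\rfloor)$, stopping at $N$. Every step except possibly the last multiplies $n_s$ by at least $1+1/(2K)$, so there are $O(K\log N)$ steps. Take as pivots the first $n_0$ signed weights, together with the pivots of Lemma 9 for each $E=[n_{s+1}]$. Lemma 7 gives a discretization $u$ with $O(Km\log^6N)$ bits. By (2), the error at $i$ is at most the total absolute coefficient of the unsettled sets $U$.

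Sets with $|U|<K$ fall into at most $2K$ classes, according to their size and whether they contain $i$. By Lemma 9 with $E=[N]$, they contribute at most $2K/(Nm^2)$.

Sets contained in $[n_0]$ are settled. Now consider sets with $|U|=K$ and $n_s<M(U)\le n_{s+1}$. They occur in (2) only if $i\le n_{s+1}$. Put $\nu=n_{s+1}-1$ and $k=|U\setminus\{i\}|\in\{K-1,K\}$, so that $k\le\nu/2$. Then
$$\binom\nu k\Big/\binom{n_s}k=\prod_{l=0}^{k-1}\Big(1+\frac{\nu-n_s}{n_s-l}\Big)\le(1+2/K)^K\le e^2.$$
Each coefficient is therefore at most $e^2/\big(n_s\binom\nu k\big)$. By Lemma 9, these sets contribute at most $2e^2/(n_sm^2)$.

The relevant $n_s$ are at least $\max(i/2,3Km)$ and grow with ratio at least $1+1/(2K)$. Their reciprocals sum to at most $(2K+1)/\max(i/2,3Km)$, which proves the theorem. ∎

**Proof of Lemma 1.** For $i\le M$, the two marginal contributions agree whenever $|S\cap[M]|\ge K$. This size is uniform on $\{0,\dots,M-1\}$, so the values differ by at most $2K/M$. For $i>M$, we have $\phi_i(v_w^M)=0$ and $|\phi_i(w)|\le\Pr[|S\cap[i]|<K]=K/i$. This gives the first bound. Summing squares gives at most $5K^2/M$. ∎

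**Proof of Theorem 3.** The lower bounds follow from Theorem 4, using $\|\cdot\|_2\ge N^{-1/2}\|\cdot\|_1$ for the Euclidean bound. Every $b$-bit discretization is a floating-point discretization, so $B_K^{\rm fl}\le B_K$.

For the upper bounds, put $M=\lceil(10K/\varepsilon)^2\rceil$ and apply Theorem 5 to the first $\min(N,M)$ points. If $N>M$, set $u_j=u_M$ for $j>M$. This is a valid reweighting. Null players do not affect the values of other players, so Lemma 1, applied to both $w$ and $u$, shows that truncation costs at most $\varepsilon/2$ in either norm.

Theorem 5 gives $\ell_\infty$ error $O(m^{-3})$ and $\ell_2$ error $O(\sqrt K\,m^{-5/2})$. Choose $m=\Theta(\varepsilon^{-1/3})$ or $m=\Theta(K^{1/5}\varepsilon^{-2/5})$, respectively.

For $K\le2$, the game depends only on the order and ties of the weights and on which weights are zero. Truncate in the same way at $M=\lceil8/\varepsilon\rceil$, and replace the distinct positive weights by their ranks. This uses $\lceil\log_2(M+1)\rceil$ bits and has error at most $\varepsilon$. ∎

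**Proof of Theorem 10.** If $m>N$, make all signed weights pivots. Otherwise, apply Lemma 9 with $E=[N]$. In both cases take the integer model of Lemma 7, and set $v'(S)=\mathbb 1[x(S)\ge y_1]$. The first case has error zero, so assume $m\le N$.

Put $g=v-v'$ and $\delta=m^{-2}$. The sets $\emptyset$ and $[N]$ are settled, so $\phi(g)=\sum_{k=1}^{N-1}D^{(k)}$. Here, for a uniform $k$-set $U$,
$$D^{(k)}_i=\frac{\mathbb E[g(U)\mid i\in U]-\mathbb E[g(U)\mid i\notin U]}N=\frac N{k(N-k)}\,\mathbb E\Big[g(U)\Big(\mathbb 1[i\in U]-\frac kN\Big)\Big].$$
Let $r=\min(k,N-k)$. Lemma 9 gives $\|D^{(k)}\|_\infty\le2\delta/N$, and $\|D^{(k)}\|_\infty\le2N^{-5}$ when $r>2N/m$. At most $4N/m$ values of $k$ have $r\le2N/m$. This proves the $\ell_\infty$ bound. It also shows that the terms with $r>2N/m$ have total $\ell_2$ norm at most $2N^{-7/2}$.

For each remaining $k$, take a unit vector $\lambda$ and put $a=\sqrt{r/N}$. Write $\lambda=\lambda'+\lambda''$, where $\lambda'$ keeps the entries exceeding $a$ in absolute value. Then $\|\lambda'\|_1\le1/a$, so $|\langle\lambda',D^{(k)}\rangle|\le2\delta/\sqrt{Nr}$.

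Let $Y=a^{-1}\big(\lambda''(U)-\frac kN\lambda''([N])\big)$. Up to sign, $Y$ is a sum of $r$ centered draws without replacement, each bounded by 2 and with variance at most $1/r$. The expectation of a convex function of such a sum is at most its expectation under sampling with replacement (Hoeffding, 1963, Theorem 4). Since $e^z\le1+z+2z^2$ for $|z|\le2$, we obtain $\mathbb Ee^{|Y|}\le2e^2$.

Now use $|Y|\le\ln(1/\delta)+\delta e^{|Y|}$, together with $|g|\le1$ and $\mathbb E|g(U)|\le\delta$:
$$|\langle\lambda'',D^{(k)}\rangle|\le\frac{2a}r\,\mathbb E|g(U)Y|\le\frac{2\delta\,(\ln(1/\delta)+2e^2)}{\sqrt{Nr}}.$$
Thus $\|D^{(k)}\|_2=O\big(m^{-2}\log m/\sqrt{Nr}\big)$. Summing over $r\le2N/m$ gives $O(m^{-5/2}\log m)$. ∎
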